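# Optimal Biweights for Poisson Subsampling in Rank and Convoluted Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Biweighted Poisson subsampling draws about $r$ of $n$ observations and gives each pair in a pairwise loss a nonnegative, unbiased weight. The sampling probabilities have been optimized for two fixed weights, multiplicative and additive, and both give the rate $r^{-1/2}$. We optimize the weights as well, among those that vanish on pairs with no sampled member. We assume $r/n\to0$ and a linear model of fixed dimension, with four covariate moments and independent errors having a bounded density. First, we find the smallest limiting value of the L-optimality criterion and attain it with a greedy algorithm run on a pilot sample. Second, for rank regression this minimum is zero: it suffices to give each pair the weight of the member whose residual rank is nearer the middle. With a pilot of order $r$, the error is then $O_p(n^{-1/2}+r^{-1})$, using $O(nr)$ pairs as additive weights do. Third, for convoluted rank regression with error hazard bounded in both tails, the minimum is zero at all small bandwidths exactly when the covariates do not lie on a quadric of convex type. Covariates with a density qualify. A single binary covariate makes the minimum positive at every positive bandwidth.

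## 1 Introduction

Optimal subsampling replaces a large empirical loss by an inverse probability weighted loss and chooses the probabilities to minimize an asymptotic variance (Wang et al., 2018, 2022). Rank regression (RR; Jaeckel, 1972) and convoluted rank regression (CRR; Zhou et al., 2024) have losses that are sums over pairs, so they need a weight for each pair. Following the perturbation method of He and Xia (2025), Li et al. (2026) introduced biweighted Poisson subsampling (BIPS) for this purpose. They noted that many biweights are nonnegative and unbiased, and they studied two: the product and the average of the individual weights. Both give the rate $r^{-1/2}$. When $r/n\to0$, the average has one quarter of the variance of the product.

This raises the question of which biweight is best. A pair can be charged to either of its members, and the choice may depend on the data. Pairwise scores have both signs, so a good choice may make the scores charged to an observation cancel. We determine how much cancellation is possible.

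Several earlier ideas are relevant. Sharing an item among the sampling units that lead to it goes back to Birnbaum and Sirken (1965). Patone and Zhang (2020) describe the resulting class of unbiased estimators of a total and propose degree-based weights. Our dual formula is a signed, vector-valued relative of the variational formulas for load balancing (Hajek, 1990; Delgosha and Anantharam, 2018). Our algorithm adapts the approachability strategy of Blackwell (1956), and Danisch et al. (2017) use a similar iteration to balance edge loads in graphs. The role of quadrics was suggested by the rigidity theory of bipartite frameworks (Bolker and Roth, 1980). A different approach samples pairs directly (Clémençon et al., 2016; Davy et al., 2026), and we compare it with ours in Section 6.

Under the conditions of Section 3, our contributions are as follows.

- We prove a lower bound on the L-optimality criterion for all biweights and probabilities, however they depend on the data. A pilot-based algorithm attains the bound.
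- For RR, we give an explicit biweight with no first-order subsampling variance. It needs neither symmetry nor moments of the errors. With a pilot of order $r$, the subsampling error falls from $r^{-1/2}$ to $r^{-1}$, up to a term negligible beside the full-sample error.
- For CRR, the answer depends on the geometry of the covariates. If they lie on a quadric of convex type, every positive bandwidth leaves a variance of order $1/r$. Otherwise, if the error hazard is bounded in both tails, this term can be removed at every sufficiently small fixed bandwidth.

To our knowledge, biweights and probabilities have not been optimized jointly before.

## 2 Methodology

### 2.1 Preliminaries

Let $V_i=(Y_i,X_i)$, $i\le n$, be i.i.d. with $Y_i=X_i^\top\beta_0+\epsilon_i$ and $X_i\in\mathbb R^p$, where $p$ is fixed. We identify an observation with $v=(x,e)$, its covariate and error, and use primes for independent copies. All procedures below are invariant to shifts of the data, so we assume $\mathbb EX=0$.

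For a kernel $K$ and a bandwidth $h\ge0$, let $L_h(u)=\int|u-hs|K(s)\,ds$ and $\psi=L_h'$. The case $h=0$ is RR, with $\psi=\operatorname{sign}$. Write $Y_{ij}=Y_i-Y_j$ and $X_{ij}=X_i-X_j$. The pairwise score
$$H_\beta(V_i,V_j)=X_{ij}\,\psi(Y_{ij}-X_{ij}^\top\beta)$$
is symmetric in its arguments. At the true parameter it equals $H(v,v')=(x-x')\psi(e-e')$.

Let $\mathcal D$ contain the data, any pilot sample and any auxiliary random numbers. Given $\mathcal D$, draw independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ with $\pi_i\in(0,1]$, and put $W_i=\delta_i/\pi_i$. A *biweight* is a family $W_{ij}=g_{ij}(\delta_i,\delta_j)$ such that
$$W_{ij}\ge0,\qquad \mathbb E(W_{ij}\mid\mathcal D)=1,\qquad g_{ij}(0,0)=0. \tag{1}$$
The first two conditions are those of Li et al. (2026). The third holds for both of their weights and limits the expected number of active pairs to $n\sum_i\pi_i$. They use one prespecified function of $(W_i,W_j)$, whereas we allow $g_{ij}$, like $\pi_i$, to depend on $\mathcal D$.

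The BIPS estimator $\tilde\beta$ is any minimizer of the convex function
$$Q_n(\beta)=\binom n2^{-1}\sum_{i<j}W_{ij}L_h(Y_{ij}-X_{ij}^\top\beta).$$
Taking $W_{ij}\equiv1$ gives the full-sample estimator $\hat\beta$. The weighted score and the L-optimality criterion at budget $r$ are
$$S_n(\beta)=\binom n2^{-1}\sum_{i<j}W_{ij}H_\beta(V_i,V_j),\qquad \mathcal V_n=r\operatorname{tr}\operatorname{Cov}\{S_n(\beta_0)\mid\mathcal D\}.$$

### 2.2 Allocation Rules

Let $\mathcal T$ be the triangle with vertices $(1,0)$, $(0,1)$ and $(1,1)$. A *rule* is a measurable function $a$ with $(a(v,v'),a(v',v))\in\mathcal T$. It is *linear* if $a(v,v')+a(v',v)=1$. With $a_{ij}=a(V_i,V_j)$, a rule defines the biweight
$$W_{ij}=(1-a_{ji})W_i+(1-a_{ij})W_j+(a_{ij}+a_{ji}-1)W_iW_j. \tag{2}$$
This is a convex combination of $W_i$, $W_j$ and $W_iW_j$, so (1) holds. Define the *load* of the rule and the smallest mean load by
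$$\phi_a(v)=\mathbb E\{a(v,V')H(v,V')\},\qquad \tau_h=\inf_a\mathbb E\|\phi_a(V)\|.$$

Multiplicative weights correspond to $a\equiv1$. Their load is $xJ_h(e)$, where $J_h(e)=\mathbb E\psi(e-\epsilon')$. Additive weights correspond to $a\equiv1/2$ and have half that load.

### 2.3 The Inner Rule

Let $F$ be the distribution function of $\epsilon$. Define the depth and the side of an error by
$$d(e)=\min\{F(e),1-F(e)\},\qquad \sigma(e)=\operatorname{sign}\{F(e)-1/2\}.$$
The *inner rule* gives each pair the weight of its deeper member:
$$a^{\rm in}(v,v')=I\{d(e)>d(e')\}+\tfrac12I\{d(e)=d(e')\}.$$
Its load is $x\ell(e)$, where $\ell(e)=\mathbb E[\psi(e-\epsilon')I\{d(\epsilon')<d(e)\}]$.

The errors shallower than $e$ form two tails, one above $e$ and one below, and each has probability $d(e)$. When $\psi=\operatorname{sign}$, their contributions cancel and $\ell\equiv0$.

For a feasible version, take two independent pilot batches of size $r_0$. Let $\check\beta$ be the unweighted estimator from the first, and let $\check F$ be the empirical distribution function of $Y-X^\top\check\beta$ in the second. The *plug-in inner rule* replaces $F(e)$ by $\check F(y-x^\top\check\beta)$. Pilots are always independent of $V_1,\dots,V_n$. In practice they are set aside from the data, which costs no first-order efficiency when $r_0=o(n)$.

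## 3 Theoretical Properties

The bandwidth $h\ge0$ is fixed as $n\to\infty$. The following conditions are assumed in all results.

- **(A1)** $\mathbb E\|X\|^4<\infty$, and $\Sigma_X=\operatorname{cov}(X)$ is positive definite.
- **(A2)** $\epsilon$ is independent of $X$ and has a bounded density $f$.
- **(A3)** $K$ is a symmetric probability density, positive near zero, with $\kappa_1=\int|u|K(u)\,du<\infty$.

The Gaussian and Epanechnikov kernels satisfy (A3). The population Hessian is $\Gamma=2\mathbb EL_h''(\epsilon-\epsilon')\Sigma_X$ for $h>0$, and $\Gamma=4(\int f^2)\Sigma_X$ for $h=0$. All proofs are in the Appendix.

### 3.1 Theoretical Properties for General Biweights

For a rule $a$ and probabilities $\pi_i=\pi(V_i)$, put
$$m_n=n\inf_v\pi(v),\qquad \Omega_n=\frac4n\mathbb E\Big[\Big\{\frac1{\pi(V)}-1\Big\}\phi_a(V)\phi_a(V)^\top\Big],\qquad s_n^2=\operatorname{tr}\Omega_n.$$

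**Theorem 3.1.** *Let $a$ and $\pi$ be nonrandom, possibly depending on $n$, with $m_n\to\infty$. Let $q_n=(nm_n)^{-1/2}$ if $a$ is linear and $q_n=1/m_n$ otherwise. Then*
$$\Gamma(\tilde\beta-\hat\beta)=\frac2n\sum_{i=1}^n(W_i-1)\phi_a(V_i)+O_p(q_n)+o_p(s_n+n^{-1/2}).$$
*The same holds, with $q_n=1/m_n$, if $a$ is an average of finitely many rules and each pair independently uses one of them, chosen uniformly.*

The leading term has covariance $\Omega_n$. When $r/n\to0$, the Cauchy–Schwarz inequality favours $\pi\propto\|\phi_a\|$, and the best limiting value of $rs_n^2$ for a fixed rule is $4(\mathbb E\|\phi_a\|)^2$. For constant rules this recovers the probabilities and the factor of four in Li et al. (2026).

The next theorem shows that no biweight improves on the best rule. For a vector-valued function $t$, define
$$\Psi(t)=\tfrac12\mathbb E\min\{\alpha,\alpha',\alpha+\alpha'\},\qquad \alpha=t(V)^\top H(V,V'),\quad \alpha'=t(V')^\top H(V,V').$$

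**Theorem 3.2.** *(i) (duality) $\tau_h=\sup\{\Psi(t):\sup_v\|t(v)\|\le1\}$.*

*(ii) (lower bound) Suppose $r/n\to0$. For every biweight satisfying (1) and all probabilities with $\sum_i\pi_i\le r\{1+o_p(1)\}$,*
$$\mathcal V_n\ge4\tau_h^2-o_p(1).$$

Section 4 attains this bound. We first study when it is zero.

### 3.2 Theoretical Properties for RR

**Theorem 3.3.** *Let $h=0$, $\pi_i=r/n$ and $r\to\infty$.*

*(i) (known rule) The inner rule has zero load, so $\tau_0=0$. It gives $\tilde\beta-\hat\beta=o_p(n^{-1/2})$.*

*(ii) (estimated rule) If $r_0\to\infty$, the plug-in inner rule gives*
$$\tilde\beta-\hat\beta=O_p\{(rr_0)^{-1/2}\}+o_p(n^{-1/2}).$$

With $r_0\asymp r$, the estimation error is $O_p(n^{-1/2}+r^{-1})$. Uniform sampling with this rule therefore converges faster than optimal sampling with additive weights whenever $r/n\to0$. If $rr_0/n\to\infty$, the estimator has the same limiting distribution as $\hat\beta$.

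### 3.3 Theoretical Properties for CRR

Smoothing weakens the scores of nearby errors, so the two tails no longer cancel. Whether another rule restores the balance depends on the following property of the covariates.

- **(Q)** There are a symmetric matrix $A$ and a vector $b$ such that $X^\top AX+2b^\top X$ is almost surely constant, while $(X-X')^\top A(X-X')$ is almost surely nonnegative and is not almost surely zero.

We then say that $X$ lies on a *quadric of convex type*. This holds if one covariate is binary, if the model contains a covariate and its square, or if $X$ lies on an ellipsoid. It fails if $X$ has a density. For $p=1$, it holds exactly when $X$ takes two values.

**Theorem 3.4.** *Let $h>0$.*

*(i) If (Q) holds, then $\tau_h>0$. If also $AX$ is bounded, then $\tau_h\asymp h$ as $h\to0$.*

*(ii) If (Q) fails, there are constants $c,C>0$, depending only on the law of $X$, such that for every $\vartheta\ge0$,*
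$$h\kappa_1f\le c\max(d,\vartheta)\ \text{ a.e.}\quad\Longrightarrow\quad\tau_h\le C\vartheta^2. \tag{3}$$
*In particular, $\tau_h=O(h^2)$. If moreover $f\le\Lambda\min(F,1-F)$, then for every $h\le c/(\kappa_1\Lambda)$ some linear rule has zero load, and $\tau_h=0$.*

The last condition bounds the hazard in both tails. It holds for Laplace, logistic and Student errors, including the Cauchy. For such errors, $\tau_h$ vanishes at all small bandwidths if and only if (Q) fails. For standard normal errors, $f(e)\le(1+|e|)d(e)$. If (Q) fails, (3) then gives $\tau_h\le\exp(-c'/h^2)$ for small $h$ and some $c'>0$.

The minimum is explicit for spherical designs, which include balanced two-level factorials. Put
$$\Delta_h=-\mathbb E\{\sigma(\epsilon)\sigma(\epsilon')|\psi(\epsilon-\epsilon')|\}.$$

**Corollary 3.5.** *If $\epsilon$ is symmetric, the inner rule has mean load $\frac12\Delta_h\mathbb E\|X\|$. If also $\|X\|=R$ almost surely, the inner rule is optimal at every bandwidth and $4\tau_h^2=R^2\Delta_h^2$.*

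## 4 Practical Implementation

For a symmetric score $G$ and a function $t$, put $\alpha=t(v)^\top G(v,v')$ and $\alpha'=t(v')^\top G(v,v')$. The *best response* to $t$ is the rule
$$a(v,v')=I\{\alpha<\max(0,\alpha')\}+\tfrac12I\{\alpha=\alpha'\ge0\}. \tag{4}$$
It minimizes $a(v,v')\alpha+a(v',v)\alpha'$ over $\mathcal T$, and the minimum is $\min\{\alpha,\alpha',\alpha+\alpha'\}$. The algorithm repeatedly responds to the load accumulated so far.

**Algorithm 1** (greedy BIPS). Input: $r$, $\varrho=1/\log r$, and three independent pilot batches of size $r_0$.

**Step 1: Pilot fit.** Compute the unweighted estimator $\check\beta$ from the first batch and put $G=H_{\check\beta}$.

**Step 2: Balancing.** Let $V_1^*,\dots,V_{r_0}^*$ be the second batch and let $R_0\equiv0$. For $k=1,\dots,r_0$, put
$$t_k(v)=\frac{R_{k-1}(v)}{\{r_0+\|R_{k-1}(v)\|^2\}^{1/2}},\qquad R_k(v)=R_{k-1}(v)+a_k(v,V_k^*)G(v,V_k^*),$$
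where $a_k$ is the best response to $t_k$.

**Step 3: Poisson subsampling.** Let $z(v)=r_0^{-1}\{r_0+\|R_{r_0}(v)\|^2\}^{1/2}$, and let $\hat Z$ be its mean over the third batch. Sample with
$$\pi(v)=\min\Big[1,\ \frac rn\Big\{\varrho+(1-\varrho)\frac{z(v)}{\hat Z}\Big\}\Big].$$

**Step 4: Estimation.** For each pair with a sampled member, draw $k$ uniformly from $\{1,\dots,r_0\}$ and use (2) with the rule $a_k$. Minimize $Q_n$.

Once the vectors $t_k(V_k^*)$ are stored, the recursion takes $O(r_0)$ operations per observation. Computing the weights thus takes $O(r_0^2+nr_0+nr)$ score evaluations. For $r_0\asymp r$, this is the order of one gradient evaluation with additive weights.

Below, $\Omega_n$ refers to the averaged rule $\bar a=r_0^{-1}\sum_ka_k$, with the pilot held fixed.

**Theorem 4.1.** *Let $h\ge0$, $r,r_0\to\infty$ and $r/n\to0$. Algorithm 1 satisfies $\sum_i\pi_i\le r\{1+o_p(1)\}$ and has the following properties.*

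*(i) (optimality) Both $\mathcal V_n$ and $\operatorname{tr}(r\Omega_n)$ converge in probability to $4\tau_h^2$. Given the pilot, the law of $\sqrt r\,\Gamma(\tilde\beta-\beta_0)$ is at bounded Lipschitz distance $o_p(1)$ from $\mathcal N(0,r\Omega_n)$.*

*(ii) (rate of convergence) If $\tau_h=0$, then*
$$\tilde\beta-\hat\beta=O_p\{(rr_0)^{-1/2}+r^{-1}\}+o_p(n^{-1/2}).$$

The algorithm does not need to know $F$ or whether (Q) holds. When $\tau_h=0$ and $r_0\asymp r\gg\sqrt n$, it matches the full-sample estimator to first order.

## 5 Examples

Both examples use the Gaussian kernel.

**Example 1** (size of the gain). Let $\epsilon\sim\mathcal N(0,1)$, with any design satisfying (A1). By symmetry,
$$\mathbb E|J_h(\epsilon)|=\mathbb E\{\sigma(\epsilon)\psi(\epsilon-\epsilon')\}=\mathbb E[|\psi(\epsilon-\epsilon')|I\{\epsilon\epsilon'<0\}].$$
Hence $\Delta_h=2\mathbb E|J_h(\epsilon)|-\mathbb E|\psi(\epsilon-\epsilon')|$. Both expectations are correlations of signs of Gaussian variables. By Corollary 3.5, the ratio of the optimized criterion for additive weights to that for the inner rule is
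$$\Bigg\{2-\frac{\arcsin\sqrt{2/(2+h^2)}}{\arcsin\sqrt{1/(2+h^2)}}\Bigg\}^{-2}.$$
This is about $28$, $10$ and $5$ at $h=1/4$, $1/2$ and $1$. Against multiplicative weights the ratios are four times larger. Asymptotically, Algorithm 1 gains at least as much.

**Example 2** (the bandwidth must be small). Let $X$ be uniform on $[-1,1]$ and let $\epsilon$ be standard Laplace. Theorem 3.4 gives $\tau_h=0$ for small $h$.

As $h\to\infty$, $hH/\{2K(0)\}\to(x-x')(e-e')$ with dominated convergence. Take $t=\operatorname{sign}(xe)$. There are four equally likely cases: the members of a pair differ in the signs of both $x$ and $e$, of $x$ only, of $e$ only, or of neither. For the limiting score, the conditional means of $\min\{\alpha,\alpha',\alpha+\alpha'\}$ are $2$, $-1$, $-2/3$ and $-1/6$. Their sum is positive, so Theorem 3.2(i) gives $\tau_h>0$ for large $h$.

## 6 Discussion

The choice of biweight can change the convergence rate of BIPS. Two limits on the scope of this finding should be noted.

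First, our estimators pair sampled observations with unsampled ones, as additive weights do. If a weight must vanish unless both members are sampled, (1) forces it to equal $W_iW_j$.

Second, optimality is within the class (1). The signed weight $W_i+W_j-W_iW_j$ has no first-order term, but it can destroy convexity. Direct sampling of pairs reaches the rate $n^{-1/2}$ with $O(n)$ pairs (Clémençon et al., 2016; Davy et al., 2026), and we do not improve on that count. The advantage of sampling observations is that every active pair meets one small set. Once that set and the pilot are shared, the loss splits into a sum over machines, however the data are stored.

For designs that violate (Q), we have not determined the full set of bandwidths with $\tau_h=0$. Nor have we characterized when $\tau_h$ is exactly zero under light-tailed errors.

## Appendix: Proofs

Write $Pg=\int g\,dP_V$, with any pilot held fixed. The constant $C$ may change from line to line.

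### A.1 Preliminary facts

Let $\xi$ be $h$ times a variable with density $K$. Then $\psi(u)=\mathbb E\operatorname{sign}(u-\xi)$ is odd and nondecreasing, and $1-|\psi(u)|=\mathbb P(|\xi|>|u|)$ for $u\ne0$. Hence
$$\int(1-|\psi|)=2h\kappa_1,\qquad \int|\psi(u+s)-\psi(u)|\,du=2|s|.$$
Since $f$ is bounded, the second identity gives
$$\mathbb E\|(H_\beta-H)(v,V')\|\le C\|\beta-\beta_0\|(1+\|x\|^2),\qquad \mathbb E\|H_\beta-H\|^2\le C\|\beta-\beta_0\|. \tag{5}$$
The density of $\epsilon-\epsilon'-\xi$ is bounded, continuous and positive at zero. Thus $\Gamma$ is positive definite, and dominated convergence gives
$$\mathbb EH_\beta=-\Gamma(\beta-\beta_0)+o(\|\beta-\beta_0\|). \tag{6}$$

Subtracting the cancelling signs of Section 2.3 from $\ell$ yields
$$|\ell(e)|\le2h\kappa_1\operatorname*{ess\,sup}_{d(e')<d(e)}f(e'). \tag{7}$$
Finally, for every rule $a$ and square-integrable $t$, the symmetry of $H$ gives
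$$P(t^\top\phi_a)=\tfrac12\mathbb E\{a(V,V')\alpha+a(V',V)\alpha'\}\ge\Psi(t), \tag{8}$$
with equality for the best response (4).

### A.2 Proof of Theorem 3.1

Let $U_i=(V_i,\delta_i)$. Suppose $B_{ij}$ is a symmetric function of $(U_i,U_j)$ that may also depend on an independent label of the pair. The Hoeffding decomposition is
$$\binom n2^{-1}\sum_{i<j}B_{ij}-\mathbb EB_{12}=\frac2n\sum_i\{\mathbb E(B_{ij}\mid U_i)-\mathbb EB_{12}\}+\mathcal R, \tag{9}$$
where $j\ne i$ on the right. The summands of $\mathcal R$ are orthogonal, so $\mathbb E\|\mathcal R\|^2\le\binom n2^{-1}\mathbb E\|B_{12}\|^2$.

By (2) and the convexity of the square,
$$\mathbb E(W_{12}\mid U_1,V_2)=1+a_{12}(W_1-1),\qquad \mathbb E(W_{12}^2\mid V_1,V_2)\le n^2q_n^2.$$
Put $\nu_n=s_n+q_n+n^{-1/2}$, which tends to zero because $s_n^2\le C/m_n$. Then (9) gives
$$S_n(\beta_0)=\frac2n\sum_i\{X_iJ_h(\epsilon_i)+(W_i-1)\phi_a(V_i)\}+O_p(q_n)=O_p(\nu_n).$$

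Next apply (9) to $W_{ij}(H_\beta-H)$ with $\beta=\beta_0+\nu_nu$ and $u$ bounded. By (5), the total variance is at most $C(\nu_n^2/m_n+q_n^2\nu_n)=o(\nu_n^2)$. With (6), this shows that
$$\nu_n^{-1}\{S_n(\beta_0+\nu_nu)-S_n(\beta_0)\}\to-\Gamma u$$
in $L^2$, uniformly over bounded $u$. Integrating along the segment from $0$ to $u$,
$$\nu_n^{-2}\{Q_n(\beta_0+\nu_nu)-Q_n(\beta_0)\}=-u^\top S_n(\beta_0)/\nu_n+\tfrac12u^\top\Gamma u+o_p(1).$$

We use the Basic Corollary of Hjort and Pollard (1993). If convex random functions equal $\frac12u^\top\Gamma u-u^\top T_n+o_p(1)$ for each $u$, with $\Gamma$ positive definite and $T_n=O_p(1)$, then their minimizers equal $\Gamma^{-1}T_n+o_p(1)$. Thus $\Gamma(\tilde\beta-\beta_0)=S_n(\beta_0)+o_p(\nu_n)$.

The case $\pi\equiv1$ gives $\Gamma(\hat\beta-\beta_0)=2n^{-1}\sum_iX_iJ_h(\epsilon_i)+o_p(n^{-1/2})$. Subtraction completes the proof. ∎

The last expansion also gives $\check\beta-\beta_0=O_p(r_0^{-1/2})$. Because the theorem holds along every sequence $(a,\pi)$, it holds uniformly over choices whose $m_n$ exceeds a given divergent sequence. We may therefore apply it conditionally on a pilot.

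### A.3 Proof of Theorem 3.2

**Lemma A.1.** *Run Step 2 with a fixed symmetric $G$ satisfying $\|G(v,v')\|\le\|x-x'\|$. Define $\phi_a^G$ and $\Psi^G$ with $G$ in place of $H$, and let $\tau^*(G)=\sup_{\|t\|\le1}\Psi^G(t)$. Then*
$$Pz\le\tau^*(G)+\zeta,\qquad \mathbb E|\zeta|\le Cr_0^{-1/2},\qquad \mathbb E\,P\|\phi^G_{\bar a}-R_{r_0}/r_0\|^2\le C/r_0,$$
*where $C$ depends only on $\mathbb E\|X\|^2$.*

*Proof.* Put $u_k=R_k-R_{k-1}$. Given $V_1^*,\dots,V_{k-1}^*$, the mean of $u_k$ is $\phi^G_{a_k}$. Also, $\mathbb EP\|u_k\|^2\le\mathbb E\|X-X'\|^2$. The orthogonality of martingale differences gives the last bound.

The function $y\mapsto(r_0+\|y\|^2)^{1/2}$ has Hessian at most $r_0^{-1/2}I$, and its gradient at $R_{k-1}$ is $t_k$. Summing the Taylor bounds gives
$$r_0Pz\le\sqrt{r_0}+\sum_kP(t_k^\top u_k)+\frac1{2\sqrt{r_0}}\sum_kP\|u_k\|^2.$$
By the equality case of (8), the conditional mean of $P(t_k^\top u_k)$ is $\Psi^G(t_k)\le\tau^*(G)$. The centred terms are martingale differences with bounded second moments. Dividing by $r_0$ proves the lemma. ∎

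*Part (i).* Inequality (8) gives $\tau_h\ge\tau^*(H)$. Conversely, take $G=H$ in the lemma. Then
$$\tau_h\le P\|\phi_{\bar a}\|\le Pz+P\|\phi_{\bar a}-R_{r_0}/r_0\|.$$
Taking expectations and letting $r_0\to\infty$ gives $\tau_h\le\tau^*(H)$.

*Part (ii).* Let $\eta=(r/n)^{1/2}$, which is at most $1/2$ for large $n$, and let $\mathcal I=\{i:\pi_i\le\eta\}$. The proportion of indices outside $\mathcal I$ is $O_p(\eta)$.

For $i\in\mathcal I$ and $j\ne i$, unbiasedness lets us write $\mathbb E(W_{ij}\mid\mathcal D,\delta_i)=1+a_{ij}(W_i-1)$. Then
$$(1-\pi_i)(1-a_{ij})=\mathbb E[W_{ij}I\{\delta_i=0\}\mid\mathcal D]\in[0,1],$$
so $|a_{ij}|\le1$. If also $j\in\mathcal I$, this expression and its counterpart for $j$ sum to at most one, because $g_{ij}(0,0)=0$. Hence $(1-a_{ij})+(1-a_{ji})\le1/(1-\eta)$, and $(a_{ij},a_{ji})$ is within $2\eta$ of $\mathcal T$ in each coordinate.

Put $\phi_i=(n-1)^{-1}\sum_{j\ne i}a_{ij}H(V_i,V_j)$. Given $\mathcal D$, the projection of $S_n(\beta_0)$ on centred functions of $\delta_i$ is $2n^{-1}(W_i-1)\phi_i$. These projections are orthogonal. The Bessel and Cauchy–Schwarz inequalities give
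$$\mathcal V_n\ge\frac{4r}{n^2}\sum_{i\in\mathcal I}\frac{1-\pi_i}{\pi_i}\|\phi_i\|^2\ge\{4-o_p(1)\}\Big(\frac1n\sum_{i\in\mathcal I}\|\phi_i\|\Big)^2.$$

Fix $t$ with $\|t\|\le1$ and put $\alpha_{ij}=t(V_i)^\top H(V_i,V_j)$. Using $\|\phi_i\|\ge t(V_i)^\top\phi_i$ and grouping the terms by pairs,
$$\frac1n\sum_{i\in\mathcal I}\|\phi_i\|\ge\frac1{n(n-1)}\sum_{i<j}\min\{\alpha_{ij},\alpha_{ji},\alpha_{ij}+\alpha_{ji}\}-O_p(\sqrt\eta).$$
Here moving the coefficients into $\mathcal T$ costs $O_p(\eta)$. The pairs not contained in $\mathcal I$ cost $O_p(\sqrt\eta)$, by Cauchy–Schwarz. The right side converges to $\Psi(t)$ by the law of large numbers for U-statistics. Part (i) finishes the proof. ∎

### A.4 Proof of Theorem 3.3

Both rules are linear, so $q_n=(nr)^{-1/2}=o(n^{-1/2})$. Part (i) follows from $\ell\equiv0$ and Theorem 3.1.

For (ii), let $\eta=\|\check F-F\|_\infty+\|f\|_\infty\|\check\beta-\beta_0\|$. Given $\check\beta$, the distribution function of a residual is within $\|f\|_\infty\|\check\beta-\beta_0\|\mathbb E\|X\|$ of $F$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\eta=O_p(r_0^{-1/2})$.

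The estimated depth of $v$ differs from $d(e)$ by at most $\eta(1+\|x\|)$. The two rules can thus disagree at $(v,V')$ only if
$$|d(e)-d(\epsilon')|\le\eta(2+\|x\|+\|X'\|).$$
The variable $d(\epsilon')$ is uniform on $(0,1/2)$ and independent of $X'$. Given $X'$, this event has probability at most $4\eta(2+\|x\|+\|X'\|)$. The plug-in load is therefore at most $C\eta(1+\|x\|^2)$ in norm. Hence $s_n\le C\eta/\sqrt r$, and Theorem 3.1 applies. ∎

### A.5 Proofs of Theorem 3.4(i) and Corollary 3.5

Write $\sigma=\sigma(\epsilon)$ and $\sigma'=\sigma(\epsilon')$. Since $\mathbb E\sigma=0$,
$$\Delta_h=\mathbb E[\sigma\sigma'I\{|\epsilon-\epsilon'|<|\xi|\}].$$
Let $e_0$ be a median. For $u>0$, put $p_\pm=\mathbb P\{0<\pm(\epsilon-e_0)<u\}$. Two errors on opposite sides of $e_0$ can be within $u$ of each other only if both are within $u$ of $e_0$. Hence
$$\mathbb E[\sigma\sigma'I\{|\epsilon-\epsilon'|<u\}]\ge(p_+-p_-)^2+\mathbb P\{\min(\epsilon,\epsilon')>e_0+u,\ |\epsilon-\epsilon'|<u\}.$$
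This is nonnegative for all $u$ and positive for small $u$. By (A3), $\Delta_h>0$ for $h>0$.

The autocorrelation of the function $\sigma f\in L^2$ is bounded and continuous, with value $\int f^2$ at zero. Dominated convergence therefore gives $\Delta_h/h\to2\kappa_1\int f^2$ as $h\to0$.

Now let $T(x)=Ax+b$. Condition (Q) implies $\{T(X)+T(X')\}^\top(X-X')=0$, and so
$$T(X)^\top(X-X')=-T(X')^\top(X-X')=B:=\tfrac12(X-X')^\top A(X-X')\ge0.$$
Take $t(v)=\sigma(e)T(x)$. If $\sigma\ne\sigma'$, then $\alpha=\alpha'=B|\psi(\epsilon-\epsilon')|$. If $\sigma=\sigma'$, then $\alpha=-\alpha'$, with the same absolute value. In both cases the minimum in $\Psi$ equals $-\sigma\sigma'B|\psi(\epsilon-\epsilon')|$. By (8), every rule satisfies
$$\mathbb E\{\|T(X)\|\,\|\phi_a(V)\|\}\ge\Psi(t)=\tfrac12\operatorname{tr}(A\Sigma_X)\Delta_h>0. \tag{10}$$

Since $\|\phi_a(v)\|\le\|x\|+\mathbb E\|X\|$, Cauchy–Schwarz bounds the left side by $C(\mathbb E\|\phi_a\|)^{1/2}$. Thus $\tau_h>0$. If $T(X)$ is bounded, (10) gives $\tau_h\ge\Delta_h/C$. The inner rule and (7) give $\tau_h\le Ch$. This proves Theorem 3.4(i).

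For the corollary, centre $\epsilon$ at zero. Then $\ell$ is odd, and for $e>0$,
$$\ell(e)=\int_e^\infty\{\psi(u+e)-\psi(u-e)\}\,dF(u)\ge0.$$
On $\{d(\epsilon')<d(\epsilon)\}$, the sign of $\epsilon-\epsilon'$ is $-\sigma'$. Exchangeability gives $\mathbb E|\ell(\epsilon)|=\mathbb E\{\sigma\ell(\epsilon)\}=\Delta_h/2$. If $\|X\|=R$, then (10) with $A=I$ and $b=0$ gives the matching bound $\tau_h\ge R\Delta_h/2$. At $h=0$ both sides vanish. ∎

### A.6 Proof of Theorem 3.4(ii)

For bounded $g(x,x')$, write $\mathcal Lg(x)=\mathbb E\{g(x,X')(x-X')\}$ and $g^\top(x,x')=g(x',x)$. Note that $\mathcal L1=x$.

**Lemma A.2.** *If (Q) fails, there is a bounded $g$ with $g+g^\top\ge2$ and $\mathcal Lg\equiv0$.*

*Proof.* Put $\tilde x=(1,x^\top)^\top$. Consider measurable pairs $(g,\rho)$ for which $g(x,x')$ and $\rho(x)\tilde x$ are bounded, with the corresponding supremum norm. Define the linear map
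$$\mathcal M(g,\rho)=\mathbb E\{g(X,X')\tilde X\tilde X'^\top\}+\mathbb E\{\rho(X)\tilde X\tilde X^\top\}.$$
The cone $\mathcal C=\{(g,\rho):\inf(g+g^\top)>0\}$ is open and convex. Its image is convex and relatively open in the finite-dimensional range of $\mathcal M$.

Suppose $0\notin\mathcal M(\mathcal C)$. Separation gives a matrix $D$ such that, with $B(x,x')=\tilde x^\top D\tilde x'$,
$$\mathbb E\{g(X,X')B(X,X')\}+\mathbb E\{\rho(X)B(X,X)\}>0\quad\text{on }\mathcal C.$$
Both $\rho$ and the antisymmetric part of $g$ are unrestricted. Hence $B(X,X)=0$ and $B(X,X')=B(X',X)$ almost surely. Since $\mathbb E\tilde X\tilde X^\top$ is invertible, $D$ is symmetric. Taking $g$ to be an indicator plus a small constant gives $B(X,X')\ge0$ almost surely, and $g=1$ gives $\mathbb EB(X,X')>0$. Finally,
$$(\tilde X-\tilde X')^\top D(\tilde X-\tilde X')=-2B(X,X').$$
Thus (Q) holds with $-A$ equal to the lower right $p\times p$ block of $D$, a contradiction.

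So $\mathcal M(g,\rho)=0$ for some $(g,\rho)\in\mathcal C$. The function $u(x)=\mathbb E\{g(x,X')\tilde X'\}+\rho(x)\tilde x$ is bounded and satisfies $\mathbb E\{\tilde Xu(X)^\top\}=0$. The function
$$w(x)=\{\mathbb E(\tilde X\tilde X^\top/\|\tilde X\|)\}^{-1}\tilde x/\|\tilde x\|$$
is bounded and satisfies $\mathbb E\{\tilde Xw(X)^\top\}=I$. Put
$$g^*(x,x')=g(x,x')-u(x)^\top w(x')+u(x')^\top w(x).$$
Then $\mathbb E\{g^*(x,X')\tilde X'\}=-\rho(x)\tilde x$, which gives $\mathcal Lg^*=-\rho x+\rho x=0$. The symmetric parts of $g^*$ and $g$ agree, so a multiple of $g^*$ proves the lemma. ∎

We use $g$ to push the load of the inner rule outward through thin shells, alternating between the two tails. Each move shrinks the load by a fixed factor.

**Shells.** Write $g=1+g_++g_-$, where $g_+\ge0$ is symmetric and $g_-$ is antisymmetric. Then
$$\mathcal Lg_++\mathcal Lg_-=-x. \tag{11}$$
Choose $M\ge1$ bounding $|g_\pm|$, and $\lambda\in(0,1)$ with $\lambda^2>(M-1)/(M+1)$. In the rest of this proof, $C$ depends only on the law of $X$, and $c$ is chosen last. For $k\ge0$ and $s=\pm1$, put
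$$I_k^s=\{e:\sigma(e)=s,\ \lambda^{k+1}<2d(e)\le\lambda^k\},\qquad \mu_k=\mathbb P(\epsilon\in I_k^s)=\tfrac12(1-\lambda)\lambda^k.$$
Divide each shell into four consecutive intervals of equal probability, called quarters. Two points of a shell are *matched* if they lie in quarters 1 and 3, or in quarters 2 and 4.

Let $N$ be the largest integer with $\lambda^N\ge2\vartheta$, and let $N=\infty$ if $\vartheta=0$. We may assume $N\ge3$, since otherwise (3) follows from $\tau_h\le2\mathbb E\|X\|$.

For $k\le N$, the hypothesis gives $h\kappa_1f\le c\lambda^k/2$ on $\{2d\le\lambda^k\}$. By (7), $|\ell|\le c\lambda^k$ on $I_k^\pm$. Each quarter of $I_k^\pm$ has length at least $(1-\lambda)h\kappa_1/(4c)$, which is at least $2h\kappa_1$ if $c\le(1-\lambda)/8$. Markov's inequality then gives
$$|\psi(e-e')|\ge1/2\quad\text{whenever such a quarter lies between }e\text{ and }e'. \tag{12}$$

**Corrections.** Call a symmetric function $\omega(v,v')$ a *correction* if, wherever it is nonzero, the errors have different depths, they are separated as in (12), and $\omega$ has the sign $\sigma$ of the shallower error. Nonnegative combinations of corrections are corrections.

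If $\omega$ is a correction with $|\omega|\le1/2$, then
$$a(v,v')=a^{\rm in}(v,v')+\omega(v,v')/\psi(e-e')$$
is a linear rule, with $0/0$ read as $0$. Indeed, the added term is antisymmetric, and it lies in $[0,1]$ when $e$ is the shallower error, where $a^{\rm in}=0$. The load of this rule is
$$x\ell(e)+\mathbb E\{\omega(v,V')(x-X')\}.$$
We call the second term the load of $\omega$. The functions below are extended by symmetry and are zero elsewhere.

**Step 1: moving the initial load.** Let $k+2\le N$, $e\in I_k^+\cup I_k^-$ and $e'\in I_{k+2}^s$ with $s=-\operatorname{sign}\ell(e)$. Put $\omega_0(v,v')=-\ell(e)/\mu_{k+2}$. The shell $I_{k+1}^s$ separates the two errors, so $\omega_0$ is a correction, and $|\omega_0|\le Cc$.

Its load cancels $x\ell(e)$ on the shells with $k+2\le N$. In exchange, it places a load $sx\,b_k^s/\mu_k$ on $I_k^s$ for $2\le k\le N$, where
$$0\le b_k^s\le2\mu_{k-2}\,c\lambda^{k-2}\le c\lambda^{2k-4}.$$

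**Step 2: a contracting move.** For $2\le k<N$, define
$$\omega_k^s(v,v')=\begin{cases}-s\{M-g_-(x,x')\}/(\mu_k\mu_{k+1}),& e\in I_k^s,\ e'\in I_{k+1}^{-s},\\[2pt] 4s\,g_+(x,x')/\mu_k^2,& e,e'\text{ matched in }I_k^s,\\[2pt] -4s\,g_+(x,x')/\mu_{k+1}^2,& e,e'\text{ matched in }I_{k+1}^{-s}.\end{cases}$$
The shell $I_0^s$ separates the pairs in the first line, and a quarter separates matched pairs. The signs are as required. So $\omega_k^s$ is a correction, and $|\omega_k^s|\le C\lambda^{-2k}$. By (11), its load is
$$\frac s{\mu_k}(-Mx+\mathcal Lg_-+\mathcal Lg_+)=-\frac{s(M+1)x}{\mu_k}\quad\text{on }I_k^s,$$
$$-\frac s{\mu_{k+1}}(Mx+\mathcal Lg_-+\mathcal Lg_+)=-\frac{s(M-1)x}{\mu_{k+1}}\quad\text{on }I_{k+1}^{-s}.$$

**Step 3: summation.** Put $\gamma_1^s=0$, and for $2\le k\le N$ define
$$(M+1)\gamma_k^s=b_k^s+(M-1)\gamma_{k-1}^{-s}.$$
Because $(M-1)/(M+1)<\lambda^2$, induction gives $0\le\gamma_k^s\le Cc\lambda^{2k}$. Let
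$$\omega=\omega_0+\sum_{2\le k<N}\ \sum_{s=\pm1}\gamma_k^s\omega_k^s.$$
At most two terms are nonzero at any pair. Hence $|\omega|\le Cc\le1/2$ once $c$ is small enough, and $\omega$ defines a linear rule.

For $2\le k<N$, the recursion cancels the load placed on $I_k^s$ by Steps 1 and 2. If $N=\infty$, the rule therefore has zero load almost surely.

If $N<\infty$, two terms remain. One is $x\ell(e)$ on $\{2d\le\lambda^{N-1}\}$, a set of probability $\lambda^{N-1}$ on which $|\ell|\le2d\le\lambda^{N-1}$. The other is $sx(M+1)\gamma_N^s/\mu_N$ on $I_N^s$. Since $\lambda^{N+1}<2\vartheta$, we obtain $\tau_h\le C\lambda^{2N}\le C\vartheta^2$, which is (3).

The choices $\vartheta=h\kappa_1\|f\|_\infty/c$ and $\vartheta=0$ give the remaining assertions. ∎

### A.7 Proof of Theorem 4.1

Apply Lemma A.1 with $G=H_{\check\beta}$, conditionally on the first batch. By (5), both $|\tau^*(G)-\tau_h|$ and $(P\|\phi^G_{\bar a}-\phi_{\bar a}\|^2)^{1/2}$ are $O_p(r_0^{-1/2})$. With $Z=Pz$ and $D=\phi_{\bar a}-R_{r_0}/r_0$, it follows that
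$$r_0^{-1/2}\le Z\le\tau_h+O_p(r_0^{-1/2}),\qquad P\|D\|^2=O_p(r_0^{-1}). \tag{13}$$

Since $z(v)\le1+\|x\|+r_0^{-1}\sum_k\|X_k^*\|$, we have $Pz^3=O_p(1)$. Given the first two batches, $\hat Z/Z$ has mean one and variance at most
$$\frac{Pz^2}{r_0Z^2}\le\frac{(Pz^3)^{1/2}}{r_0Z^{3/2}}=O_p(r_0^{-1/4}).$$
Thus $\hat Z/Z\to1$ in probability, and $nP\pi\le r\{1+o_p(1)\}$. Given the pilot, the variance of $\sum_i\pi_i$ is at most $nP\pi$. This proves the budget claim.

The definition of $\pi$ gives $1/\pi-1\le n\hat Z/\{r(1-\varrho)z\}$. Also, $\|R_{r_0}\|/r_0\le z$ and $z\ge r_0^{-1/2}$. By Minkowski's inequality and (13),
$$rs_n^2\le\frac{4\hat Z}{1-\varrho}\,P\frac{\|\phi_{\bar a}\|^2}z\le\{4+o_p(1)\}\,Z\,\{Z^{1/2}+O_p(r_0^{-1/4})\}^2. \tag{14}$$

*Part (i).* By (13) and (14), $rs_n^2\le4\tau_h^2+o_p(1)$. Since $m_n\ge r/\log r$, we have $q_n=o(r^{-1/2})$. Applying (9) to $(W_{ij}-1)H(V_i,V_j)$ yields
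$$\mathbb E(\mathcal V_n\mid\text{pilot})\le r(s_n+Cq_n)^2\le4\tau_h^2+o_p(1).$$
The variable $\mathcal V_n$ is nonnegative, and it is at least $4\tau_h^2-o_p(1)$ by Theorem 3.2. These bounds force both $\mathcal V_n$ and $rs_n^2$ to converge in probability to $4\tau_h^2$.

Since $r/n\to0$, Theorem 3.1 gives
$$\sqrt r\,\Gamma(\tilde\beta-\beta_0)=\frac{2\sqrt r}n\sum_i(W_i-1)\phi_{\bar a}(V_i)+o_p(1).$$
Given the pilot, the summands are independent and centred, with total covariance $r\Omega_n$. Their fourth moments sum to at most $Cr^2/m_n^3\to0$. Lyapunov's theorem, applied along subsequences on which the covariance converges, proves the normal approximation.

*Part (ii).* If $\tau_h=0$, then $Z=O_p(r_0^{-1/2})$, and (14) gives $s_n=O_p\{(rr_0)^{-1/2}\}$. Moreover, $\hat Z/\inf z=O_p(1)$, so $q_n=1/m_n=O_p(r^{-1})$. Theorem 3.1 completes the proof. ∎
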